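# Exact Observation Budgets for Multistage Global Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk function on a compact subset of $\mathbb R^s$ is to be minimized from noisy observations. We assume only that the noise has bounded variance and that, near one minimizer, the risk rises at most like the $q$th power of the distance. We determine, with its exact asymptotic constant, the least number of observations that guarantees error $\epsilon$ with probability $1-\delta$ when sampling takes place in $k\ge2$ stages. The formula holds for every fixed $k$ and $\delta$ as $\epsilon\to0$. It also holds when $\epsilon$ and $\delta$ tend to zero at any relative speed, and then includes fully sequential sampling. In the theorem of Yakowitz, L'Ecuyer, and Vázquez-Abad, one additional stage replaces $\ln N$ by $\ln\ln N$. With two additional stages, no sequential procedure has a better rate or constant at their confidence level.

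## Introduction

When a system is tuned by simulation or experiment, two resources are limited: the number of runs, and the number of times one can stop, inspect the results, and plan more runs. This paper determines how the two trade against each other when the risk may be multimodal and is irregular away from its minimizer.

Our starting point is Theorem 1 of Yakowitz, L'Ecuyer, and Vázquez-Abad (2000), hereafter YLV. They spread $N$ runs evenly over a low-dispersion point set and select the lowest sample mean. Suppose the sample means obey an exponential deviation bound, and the risk rises at most like $K\|\theta-\theta^*\|^q$ near a minimizer $\theta^*$. They prove that the excess risk $\Delta_N$ of the selected point satisfies

$$P\left[\Delta_N>K_0(\ln N/N)^{q/(s+2q)}\right]\le C(\ln N)^{-s/(s+2q)} \tag{1}$$

for some $K_0$ and all large $N$. Later work bearing on (1) is of two kinds.

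(a) *Orders of magnitude.* The logarithm can be removed by sampling the grid sequentially, with median elimination (Even-Dar, Mannor, and Mansour 2002) or a minimax bandit rule (Audibert and Bubeck 2009; see Hadiji 2019). The resulting order $N^{-q/(s+2q)}$ is optimal (see Locatelli and Carpentier 2018). Paquier et al. (2026) state a sequential lower bound that retains the logarithm; for $q\le1$ it conflicts with these upper bounds, and we do not use it. On finite sets, limiting the number of stages costs an iterated logarithm, as Agarwal et al. (2017) and Jin et al. (2019) show up to constant factors. Bartlett, Gabillon, and Valko (2019) treat unknown smoothness, and Lu et al. (2019) treat heavy tails, both up to logarithmic factors.

(b) *Exact constants.* For selection among $n\ge1/\delta$ unrelated alternatives with bounded or sub-Gaussian observations, Hassidim, Kupfer, and Singer (2020) find the best constant attainable by elimination rules. The work closest to ours is Zhao (2026), on Lipschitz functions with Gaussian noise and unlimited adaptation. It gives the optimal expected stopping time, instance by instance, when first $\delta\to0$ and then $\epsilon\to0$. For a constant function its value is the case $q=1$ of our constant $C_*$. That iterated limit does not cover a fixed confidence level, or a slowly increasing one such as that of (1).

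Three questions remain:

- What are the best rate and the best constant $K_0$ in a guarantee such as (1)?
- How does the constant depend on the number of stages?
- Does it deteriorate when the noise has heavy tails?

Let $\ln_k$ denote the $k$-fold iterated logarithm, $|\Theta|$ the volume of the domain, $V$ the volume of the unit ball, and $\sigma^2$ the variance bound. Theorem 1 shows that the least budget guaranteeing error $\epsilon$ with probability $1-\delta$ in $k\ge2$ stages is asymptotic to

$$(1-\delta)\,C_*\,\epsilon^{-2-s/q}\left(\sqrt{\ln(1/\delta)}+\sqrt{\ln_k(1/\epsilon)}\right)^2,\qquad C_*=\frac{(s+q)(s+2q)\,\sigma^2|\Theta|K^{s/q}}{q^2\,V}, \tag{2}$$

provided that $\epsilon\to0$, $\delta$ stays away from 1, and the squared factor tends to infinity. Its main features are these:

- The constant is exact for every $q>0$, every norm, and every compact domain of positive volume. The minimizer may lie on the boundary.
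- A variance bound is enough. Heavy tails cost no more than Gaussian noise.
- The budget is deterministic, and one procedure serves the whole class of problems.
- The lower bound applies to all randomized $k$-stage procedures.

## 1 The Optimization Problem

Let $\Theta\subset\mathbb R^s$ be compact with $|\Theta|>0$, and fix a norm $\|\cdot\|$. A run at $\theta\in\Theta$ returns a fresh, independent copy of a random variable $L(\theta)$. We wish to minimize $J(\theta)=E[L(\theta)]$. Positive constants $\sigma,K,q,t_0$ are fixed throughout.

**Assumption A1 (Noise)** $\mathrm{Var}[L(\theta)]\le\sigma^2$ for all $\theta\in\Theta$.

**Assumption A2 (Smoothness)** $J$ attains its minimum $J^*$ at a point $\theta^*$ such that $J(\theta)-J^*\le K\|\theta-\theta^*\|^q$ for all $\theta\in\Theta$ with $\|\theta-\theta^*\|\le t_0$.

A2 is the smoothness assumption of YLV. Their noise assumption is that the mean $\bar L_r$ of $r$ runs at $\theta$ satisfies

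$$P[|\bar L_r-J(\theta)|>\gamma]\le e^{-r\kappa\gamma^2}\quad\text{for large } r \text{ and } 0<\gamma\le\epsilon_1. \tag{3}$$

This implies A1 with $\sigma^2=1/(2\kappa)$. Indeed, applying (3) to $r$ and $r+1$ gives $P[|L(\theta)-J(\theta)|>(2r+1)\epsilon_1]\le2e^{-r\kappa\epsilon_1^2}$, so the variance is finite. Now put $\gamma=x/\sqrt r$, apply the central limit theorem, and let $x\to\infty$. Conversely, normal noise of variance $1/(2\kappa)$ satisfies (3).

A *$k$-stage procedure with budget $N$* performs $k$ successive batches of runs, never more than $N$ runs in all, and then selects a point $\hat\theta\in\Theta$. Each batch is planned from the earlier batches and a random seed. We write $k=\infty$ when the number of stages is unrestricted. The *error* is $\Delta=J(\hat\theta)-J^*$.

Let $N_k(\epsilon,\delta)$ be the least budget of a $k$-stage procedure for which $P[\Delta>\epsilon]\le\delta$ on every problem satisfying A1 and A2.

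Precisely, $\ln_k$ is the $k$-fold iterate of $x\mapsto\ln\max(x,1)$, and $\ln_\infty=0$. We abbreviate

$$\ell=\ln(1/\delta),\qquad \lambda=\ln_k(1/\epsilon),\qquad \Lambda=(\sqrt\ell+\sqrt\lambda)^2,\qquad h=(\epsilon/K)^{1/q}.$$

Multiplying $\epsilon$ by a constant changes $\lambda$ by $O(1)$, uniformly in $k$. Finally, put

$$I=\int_{\mathbb R^s}(1-\|x\|^q)_+^2\,dx=\frac{2q^2V}{(s+q)(s+2q)},\qquad T=T(\epsilon)=\frac{2\sigma^2|\Theta|}{\epsilon^2h^sI}=C_*\epsilon^{-2-s/q}. \tag{4}$$

## 2 Windows on a Low-Dispersion Point Set

Every grid point within distance $h$ of $\theta^*$ carries information about its location. To use all of it, we take a grid much finer than $h$ and pool neighboring points. The weights approximate $(1-\|x\|^q)_+$, the kernel of sharp sup-norm regression (Korostelev 1993, Donoho 1994).

Let $D$ be the diameter of $[0,1]^s$ and let $0<\rho<1/D$. Consider the cells $Q_z=\rho h\,(z+[0,1)^s)$, $z\in\mathbb Z^s$. Let $Z$ index the cells that meet $\Theta$, let $m=|Z|$, and choose $\theta_z\in Q_z\cap\Theta$ for each $z\in Z$. For $u\in\mathbb Z^s$ define

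$$w_u=\bigl(1-\rho^q(\|u\|+D)^q\bigr)_+,\qquad U=\{u:w_u>0\},\qquad W_1=\sum_u w_u,\qquad W_2=\sum_u w_u^2.$$

The set $U$ is finite, contains $0$, and does not depend on $\epsilon$.

Call $z\in Z$ *regular* if $z+U\subset Z$. The *window* of $z$ is the list $(\theta_{z,u})_{u\in U}$, where $\theta_{z,u}=\theta_{z+u}$ if $z$ is regular and $\theta_{z,u}=\theta_z$ otherwise.

**Proposition 1** *Given $\eta>0$, one can fix $\rho$ so that the following hold as $\epsilon\to0$.*

*(i) One has $m\sim|\Theta|(\rho h)^{-s}$, and eventually $m/W_2\le(1+\eta)|\Theta|/(h^sI)$.*

*(ii) The number of irregular indices is $o(m)$.*

*(iii) Under A2, if $h\le t_0$ and $\theta^*\in Q_{z^*}$, then*

$$\sum_{u\in U}w_uJ(\theta_{z^*,u})\le(J^*+\epsilon)W_1-\epsilon W_2. \tag{5}$$

**Proof.** The Riemann sums $\rho^sW_2$ tend to $I$ as $\rho\to0$. Fix $\rho$ with $\rho^sW_2>I/(1+\eta)$. The cells indexed by $Z$ cover $\Theta$ and lie in its closed $h$-neighborhood $\Theta^h$. Since $\Theta$ is compact, $|\Theta^h\setminus\Theta|\to0$. This proves (i).

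For $u\in U$, any point of $Q_z$ and any point of $Q_{z+u}$ are at distance at most $\rho h(\|u\|+D)<h$. If $z$ is irregular, some $Q_{z+u}$ therefore lies in $\Theta^h\setminus\Theta$. There are $o(m)$ such cells, and each accounts for at most $|U|$ indices. This proves (ii).

Whether or not $z^*$ is regular, $\|\theta_{z^*,u}-\theta^*\|\le\rho h(\|u\|+D)$. So A2 gives $J(\theta_{z^*,u})\le J^*+\epsilon(1-w_u)$. Multiply by $w_u$ and sum. □

A window whose weighted sum is at most $(J^*+\epsilon)W_1$ contains a point of risk at most $J^*+\epsilon$. Thus (5) leaves a margin of $\epsilon W_2$ to absorb noise.

## 3 Screening and Selection under a Variance Bound

The first stage will discard most windows, and later stages will select among the surviving points. Screening requires bounds on both tails of a score, at different confidence levels, with no loss against the Gaussian case. We use a logarithmic transformation in the manner of Catoni (2012).

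In the limit $a\to1$, the inequality in the next proof becomes $e^{x-x^2/6}\le1+x+x^2/3$, due to Delyon (2009). For related bounds on divergences and estimators under moment constraints, see Nishiyama (2021) and van Parys and Zwart (2026).

**Proposition 2** *Let $a,b>0$ with $a+b=1$. Put $\alpha=(1+a)/6$ and $\beta=(1+b)/6$, so that $\alpha+\beta=1/2$, and let*

$$\psi(x)=a^{-1}\ln(1+ax+a\alpha x^2).$$

*Every square-integrable $X$ satisfies*

$$E\,e^{a(\psi(X)-EX)}\le e^{a\alpha EX^2},\qquad E\,e^{-b(\psi(X)-EX)}\le e^{b\beta EX^2}. \tag{6}$$

**Proof.** The quadratics $F_+=1+ax+a\alpha x^2$ and $F_-=1-bx+b\beta x^2$ are positive, since their discriminants are $a(a-2)/3$ and $b(b-2)/3$. The function $a^{-1}\ln F_++b^{-1}\ln F_-$ vanishes at $0$, and its derivative is

$$\frac{(2\alpha+2\beta-1)x+\bigl(\beta(1+a)-\alpha(1+b)\bigr)x^2+2\alpha\beta x^3}{F_+F_-}=\frac{2\alpha\beta x^3}{F_+F_-}.$$

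The function is therefore nonnegative. Hence $e^{a\psi}=F_+$ and $e^{-b\psi}\le F_-$. Take expectations and use $1+y\le e^y$. □

Where constants do not matter, we use the median of means (Nemirovsky and Yudin 1983). For $0<\gamma\le\sigma$ and $0<p\le1/e$, take the median of $\lceil8\ln(1/p)\rceil$ averages of $\lceil4\sigma^2/\gamma^2\rceil$ runs each. By the inequalities of Chebyshev and Hoeffding, it is within $\gamma$ of $J(\theta)$ with probability at least $1-p$. We call it a *$(\gamma,p)$-estimate*. It uses at most $45\sigma^2\gamma^{-2}\ln(1/p)$ runs.

The next proposition is a finite-variance form of the elimination schemes of Agarwal et al. (2017) and Jin et al. (2019).

**Proposition 3** *Assume A1. Let $1\le d\le\infty$, $0<\gamma\le\sigma$, and $0<p\le1/e$. From any list of $n$ points, a $d$-stage procedure can select, with probability at least $1-p$, a point whose risk is within $\gamma$ of the least on the list. It uses at most*

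$$C_0\,\sigma^2\gamma^{-2}\,n\,\ln(1/p)\max(1,\ln_dn)$$

*runs, where $C_0$ is an absolute constant.*

**Proof.** Put $x_1=\max(1,\ln_dn)$, $x_{j+1}=e^{x_j}$, $n_1=n$, and $n_{j+1}=\lceil n8^{-j}/x_{j+1}\rceil$. The $n_j$ are nonincreasing and reach 1. If $d$ is finite, then $x_{d+1}\ge n$, so $n_{d+1}=1$.

As long as $n_j>1$, stage $j$ computes a $(\gamma2^{-j-1},p_j)$-estimate at each of the $n_j$ remaining points, where $p_j=p\,16^{-j}/(2x_{j+1})$. It keeps the $n_{j+1}$ points with the lowest estimates.

Say that the stage fails if the estimate of the best remaining point misses its tolerance, or if at least $n_{j+1}$ estimates do. By Markov's inequality, this has probability at most $p_j+np_j/n_{j+1}\le p2^{-j}$. If the stage does not fail, it keeps either the best point or an accurately estimated point whose estimate is no larger. The least remaining risk then rises by at most $\gamma2^{-j}$. Summing over $j$ proves the guarantee.

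For the cost, note that $\ln(1/p_j)\le6jx_j\ln(1/p)$, and that $n_jx_j\le2n8^{1-j}x_1$ whenever $n_j>1$. Stage $j$ thus uses at most an absolute constant times $j2^{-j}\sigma^2\gamma^{-2}nx_1\ln(1/p)$ runs, and these bounds are summable. □

We can now describe the optimizer. Fix $\eta\in(0,1)$ and take $\rho$ from Proposition 1. Let $G\ge1$ be a constant, chosen below independently of $\epsilon,\delta,k$. Set

$$\ell'=\ell+\ln4,\quad \lambda'=\lambda+\eta^2\ell,\quad \Lambda'=(\sqrt{\ell'}+\sqrt{\lambda'})^2,\quad a=\sqrt{\ell'/\Lambda'},\quad b=\sqrt{\lambda'/\Lambda'},$$

$$v=(1+\eta)\sigma^2,\qquad t=\frac{\epsilon}{v},\qquad r=\left\lceil\frac{2v\Lambda'}{\epsilon^2W_2}\right\rceil,\qquad m'=\left\lceil\frac{me^{-\lambda}}{G}\right\rceil.$$

1. *Sampling (first stage).* At each $\theta_z$, compute a pilot $(\sqrt\eta\,\sigma,\ \delta/(4m))$-estimate and make $r$ further runs. Regular windows share these runs. For each irregular $z$ and each $u\in U$, make $r$ more runs at $\theta_z$, reserved for the pair $(z,u)$. Let $L_{z,u,1},\dots,L_{z,u,r}$ be the runs serving $(z,u)$, and let $c_{z,u}$ be the pilot estimate at $\theta_{z,u}$.

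2. *Screening.* Keep the $m'$ windows with the lowest scores
$$\hat M_z=\sum_{u\in U}\sum_{i=1}^r\Bigl[tw_uc_{z,u}+\psi\bigl(tw_u(L_{z,u,i}-c_{z,u})\bigr)\Bigr].$$

3. *Selection (remaining stages).* Apply Proposition 3 to the $m'|U|$ points of the kept windows, with $d=k-1$, $\gamma=\eta\epsilon$, and $p=\delta/4$.

**Proposition 4** *For each $\eta\in(0,1)$ there are $G$, $\epsilon_0>0$, and $\delta_0>0$ with the following property. For all $\epsilon\le\epsilon_0$, $\delta\le\delta_0$, and $2\le k\le\infty$, the procedure uses at most $(1+\eta)^9T\Lambda$ runs, and under A1 and A2,*

$$P[\Delta>(1+\eta)\epsilon]\le\delta.$$

**Proof.** *The budget.* Note that $T\asymp m\epsilon^{-2}$ and $m\asymp\epsilon^{-s/q}$. Since $e^\lambda\le\ln(1/\epsilon)$ for small $\epsilon$, we have $m'\to\infty$ as $\epsilon\to0$, uniformly in $k$.

For small $\delta$ we have $\Lambda'\le(1+2\eta)^2\Lambda$. Apart from the pilots, Step 1 makes $(1+o(1))mr$ runs, by Proposition 1(ii). By Proposition 1(i), this is at most $(1+\eta)^3(1+2\eta)^2T\Lambda$ for small $\epsilon$. The pilots use at most $45\eta^{-1}m\ln(4m/\delta)$ runs, which is at most $\eta T\ell$ for small $\epsilon$.

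For Step 3, let $\omega=1+s/q$, so that eventually $m'|U|\le\epsilon^{-\omega}$. The function $g(x)=\max(1,\ln x)$ satisfies $g(x^\omega)\le\omega g(x)$ and $g(\omega x)\le\omega g(x)$, and its $d$-fold iterate is $\max(1,\ln_dx)$. Hence

$$\max\bigl(1,\ln_{k-1}(m'|U|)\bigr)\le\omega\max\bigl(1,\ln_{k-1}(1/\epsilon)\bigr)=\omega e^\lambda .$$

Step 3 therefore uses at most $2C_0\omega|U|\sigma^2(\eta\epsilon)^{-2}m\ell'/G$ runs. Fix $G$ so large that this is at most $\eta T\ell$. The total is then at most $(1+\eta)^9T\Lambda$.

*The error.* With probability at least $1-\delta/4$, all pilots meet their tolerance. Condition on any such pilot values. The variables $X=tw_u(L_{z,u,i}-c_{z,u})$ entering one score are independent, with $EX^2\le t^2w_u^2v$. Put

$$M_z=rt\sum_uw_uJ(\theta_{z,u}),\qquad \Gamma=rt^2vW_2=rt\epsilon W_2\ge2\Lambda'.$$

Then $\hat M_z-M_z$ is the sum of the terms $\psi(X)-EX$. By (6) and Markov's inequality,

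$$P[\hat M_z>M_z+\alpha\Gamma+\ell'/a]\le\delta/4,\qquad P[\hat M_z<M_z-\beta\Gamma-\lambda'/b]\le e^{-\lambda'}. \tag{7}$$

Call $z$ *high* in the first event and *low* in the second.

Each window shares runs with fewer than $\chi=|U|^2$ others. Greedy coloring thus splits $Z$ into $\chi$ classes, within each of which the scores are independent. If $m'$ windows are low, some class contains $j=\lceil m'/\chi\rceil$ of them. The probability of this is at most

$$\chi\binom mj e^{-j\lambda'}\le\chi\bigl(e\chi G\,e^{-\eta^2\ell}\bigr)^j .$$

For small $\delta$ the base is at most $e^{-\eta^2\ell/2}$, and for small $\epsilon$ we have $j\ge4/\eta^2$. The bound is then at most $\chi\delta^2\le\delta/4$.

Suppose now that $z^*$ is not high and that fewer than $m'$ windows are low. Either $z^*$ is kept, or some kept $z$ is not low and has $\hat M_z\le\hat M_{z^*}$. Recall that $\alpha+\beta=1/2$, and note that $\ell'/a+\lambda'/b=\Lambda'$. In both cases some kept $z$ satisfies

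$$M_z\le M_{z^*}+\Gamma/2+\Lambda'\le M_{z^*}+\Gamma\le rt(J^*+\epsilon)W_1,$$

where the last step is (5). This window contains a point of risk at most $J^*+\epsilon$. Step 3 loses at most a further $\eta\epsilon$, except with probability $\delta/4$. The four exceptional probabilities sum to $\delta$. □

Knowledge of $K$ and $\sigma$ is needed only for the constant. Suppose A1 and A2 hold merely with $R\sigma^2$ and $RK$, for some $R\ge1$. Then the tolerances of the median estimates are multiplied by $\sqrt R$, while $\Gamma$ in (7) and $\epsilon$ in (5) are multiplied by $R$. The same procedure has $P[\Delta>R(1+\eta)\epsilon]\le\delta$.

## 4 Lower Bounds on the Budget

For $x\in\Theta$, let $f_x(\theta)=(\epsilon-K\|\theta-x\|^q)_+$. Consider the problem in which $L(\theta)$ is normal with mean $-f_x(\theta)$ and variance $\sigma^2$. It satisfies A1 and A2 with $\theta^*=x$. Its error equals $\epsilon$ outside the event

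$$A=\{\|\hat\theta-x\|<h\}.$$

Fix a $k$-stage procedure with budget $N$; if $k=\infty$, regard it as having $N$ stages. Draw $x$ uniformly from $\Theta$, and let $P$ be the joint law of $x$, the seed, and the observations. Let $P_0$ be the corresponding law when all observations have mean zero. Under $P_0$, the point $x$ is independent of everything the procedure sees.

Let $\mathcal F_j$ be generated by $x$, the seed, and the first $j$ stages. Let $\xi_j$ be the sum of $f_x(\theta)^2/(2\sigma^2)$ over the runs of stage $j$; it is $\mathcal F_{j-1}$-measurable. On $\mathcal F_j$ we have $dP/dP_0=\exp(Y_1+\dots+Y_j)$, where $Y_j$ is the log-likelihood ratio of stage $j$. Given $\mathcal F_{j-1}$, the variable $Y_j$ is $N(\xi_j,2\xi_j)$ under $P$ and $N(-\xi_j,2\xi_j)$ under $P_0$. Integrating over $x$ and using (4) gives

$$E_0\sum_j\xi_j\le N/T,\qquad P_0[A]\le Vh^s/|\Theta|=O(\epsilon^{s/q}). \tag{8}$$

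It will help to give $Y_1$ a known distribution. For a number $\mu\ge0$, we may *pad the first stage to level $\mu$* by adjoining one observation that the procedure never sees. Given $\mathcal F_0$, it is independent of the others, with law $N(0,1)$ under $P_0$ and $N(\sqrt{2(\mu-\xi_1)_+},1)$ under $P$. We include it in $\mathcal F_1$ and $Y_1$, but not in $\xi_1$. Then (8) is unaffected, and on $\{\xi_1\le\mu\}$ the conditional $P$-law of $Y_1$ is $N(\mu,2\mu)$.

The next proposition says that later stages cannot make up for a first stage that leaves the likelihood ratio too small.

**Proposition 5** *Fix $\eta\in(0,1)$. Consider a sequence of such experiments, padded or not, with $k\ge2$, $\lambda\to\infty$, and $N/T=O(\lambda)$. Let $B\in\mathcal F_1$ have positive probability and satisfy*

$$e^{Y_1}/P[B]\le e^{(1-\eta)\lambda}\quad\text{on }B. \tag{9}$$

*Then $P[A\mid B]\to0$.*

**Proof.** Write $P'=P[\,\cdot\mid B]$. For $j\ge1$, its density with respect to $P_0$ on $\mathcal F_j$ is $\varphi_j=1_B\,e^{Y_1+\dots+Y_j}/P[B]$. Put $y_1=e^\lambda$ and $y_{j+1}=e^{y_j}$. Since $\lambda>0$, the number $k$ is finite and $y_k=1/\epsilon$. Define $B_1=B$ and

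$$B_j=B_{j-1}\cap\bigl\{\xi_j\le y_{j-1}^{1-\eta/2},\ Y_j\le2y_{j-1}^{1-\eta/2}\bigr\},\qquad2\le j\le k.$$

Let $c=\min(1-\eta,\ s/(2q))$. For large $\lambda$, we have $y\exp(2y^{1-\eta/2})\le e^{cy}$ for all $y\ge y_1$. By (9), $\varphi_1\le y_1^{1-\eta}$. Induction then gives $\varphi_j\le y_j^c\le y_j^{1-\eta}$ on $B_j$ for $j\ge2$.

There are two ways to leave $B_{j-1}$. The event that $\xi_j$ is too large lies in $\mathcal F_{j-1}$, so we bound its probability by changing measure to $P_0$ and using (8). Otherwise $Y_j$ is too large, and we apply Chebyshev's inequality; conditioning on $B$ does not change the law of $Y_j$ given $\mathcal F_{j-1}$. This gives

$$P'[B_{j-1}\setminus B_j]\le y_{j-1}^{1-\eta}\,\frac{N/T}{y_{j-1}^{1-\eta/2}}+\frac{2}{y_{j-1}^{1-\eta/2}}\le(N/T+2)\,y_{j-1}^{-\eta/2}.$$

Since $y_{j+1}\ge y_j^2$, we have $y_j\ge e^{j\lambda}$. Therefore

$$P'[B_k^c]\le\frac{N/T+2}{e^{\eta\lambda/2}-1}\to0.$$

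Finally, $P'[A\cap B_k]\le y_k^cP_0[A]=O(\epsilon^{s/(2q)})\to0$. □

**Proposition 6** *Fix $\eta\in(0,1)$. Consider a sequence with $2\le k\le\infty$, $\epsilon\to0$, $\limsup\delta<1$, and $\Lambda\to\infty$. If*

$$N\le(1-\eta)^3(1-\delta)\,T\Lambda, \tag{10}$$

*then eventually $P[A^c]>\delta$.*

**Proof.** Suppose that $P[A^c]\le\delta$ along a subsequence. Passing to a further subsequence, we may assume one of the following:

1. $\lambda/\ell\to0$;
2. $\delta\to0$ and $\ell=O(\lambda)$;
3. $\delta$ converges to a point of $(0,1)$.

Case 1 is the usual relative-entropy argument; Zhao (2026) averages over $x$ in the same way for $q=1$. Here $\ell\sim\Lambda\to\infty$. By (8) and the data-processing inequality,

$$N/T\ge E_0\ln\frac{dP_0}{dP}\ge P_0[A^c]\ln\frac1{P[A^c]}-\ln2\ge(1-o(1))\,\ell,$$

which contradicts (10).

In Cases 2 and 3 we have $\lambda\to\infty$ and $N/T=O(\lambda)$. Pad the first stage to level $\mu=(1-\eta)^2\Lambda$. The laws $P$ and $P_0$ agree on $\mathcal F_0$, so (8), (10), and Markov's inequality give

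$$P[\xi_1\le\mu]\ge1-(1-\eta)(1-\delta)=\delta+\eta(1-\delta).$$

For real $\tau$, let $B=\{\xi_1\le\mu,\ Y_1\le\mu-\tau\sqrt{2\mu}\}$. With $\bar\Phi$ the standard normal tail function,

$$P[B]\ge\bigl(\delta+\eta(1-\delta)\bigr)\bar\Phi(\tau).$$

In Case 2, take $\tau=(1-\eta)\sqrt{2\ell}$. Then

$$P[B]\ge e^{-(1-\eta)^2\ell-o(\ell)},\qquad \mu-\tau\sqrt{2\mu}=(1-\eta)^2(\lambda-\ell).$$

In Case 3, where $\Lambda\sim\lambda$, take $\tau=-\lambda^{1/4}$. Then

$$P[B]\ge\delta+\eta(1-\delta)-o(1),\qquad \mu-\tau\sqrt{2\mu}=(1-\eta)^2\lambda+o(\lambda).$$

In both cases $\liminf P[B]/\delta>1$, and $e^{Y_1}/P[B]\le e^{(1-\eta)^2\lambda+o(\lambda)}$ on $B$. So (9) eventually holds. Proposition 5 gives $P[A^c]\ge(1-o(1))P[B]>\delta$, a contradiction. □

For $k=1$, redefine $\lambda=(s/q)\ln(1/\epsilon)$. The conclusion of Proposition 5 then follows at once from (8) and (9), and the proof of Proposition 6 is unchanged. Hence no single-stage design can lower the order of the logarithm in (1) uniformly over the class.

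## 5 Main Results

**Theorem 1** *Let $(\epsilon,\delta,k)$ vary along any sequence with $2\le k\le\infty$, $\epsilon\to0$, $\limsup\delta<1$, and $\ln(1/\delta)+\ln_k(1/\epsilon)\to\infty$. For the class of problems satisfying A1 and A2, with $C_*$ as in (2),*

$$N_k(\epsilon,\delta)\sim(1-\delta)\,C_*\,\epsilon^{-2-s/q}\left(\sqrt{\ln(1/\delta)}+\sqrt{\ln_k(1/\epsilon)}\right)^2. \tag{11}$$

**Proof.** For the lower bound, apply Proposition 6 with $(1+\eta)\epsilon$ in place of $\epsilon$. Any procedure within the resulting budget has, for some $x$, error $(1+\eta)\epsilon$ with probability greater than $\delta$. Hence

$$\liminf\frac{N_k(\epsilon,\delta)}{(1-\delta)T\Lambda}\ge(1-\eta)^3(1+\eta)^{-2-s/q}.$$

Let $\eta\to0$.

For the upper bound, it suffices to treat subsequences along which $\delta$ converges. If $\delta\to0$, apply Proposition 4 with $\epsilon/(1+\eta)$ in place of $\epsilon$, and let $\eta\to0$.

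Suppose instead that $\delta\to\bar\delta\in(0,1)$, so that $\Lambda\sim\lambda\to\infty$. Fix a large integer $n$, and cut $\Theta$ by parallel hyperplanes into $n$ compact pieces of equal volume. Let $\Theta'$ be the union of $j=\lceil(1-\bar\delta)n\rceil+1$ pieces chosen uniformly at random.

Optimize over $\Theta'$ with tolerance $\epsilon$ and failure probability $1/\lambda$. There are finitely many possible sets $\Theta'$, so by the case already proved a budget of $(1+o(1))(j/n)T\lambda$ suffices. With probability at least $j/n$, the set $\Theta'$ contains $\theta^*$, and the restricted problem then satisfies A1 and A2 with the same $J^*$. The overall failure probability is at most $\bar\delta-1/n+1/\lambda$, which is eventually below $\delta$. Let $n\to\infty$. □

The lower bound uses only normal noise and the functions $-f_x$. So (11) also holds for the class defined by A2 and the YLV condition (3), with $\sigma^2=1/(2\kappa)$. For $q\le1$ it holds for the Hölder class $|J(\theta)-J(\theta')|\le K\|\theta-\theta'\|^q$, which contains each $-f_x$.

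When $\delta\to0$, the theorem shows that $k$ stages are asymptotically as good as unlimited adaptation if and only if $\ln_k(1/\epsilon)=o(\ln(1/\delta))$.

To compare with (1), let $\epsilon_k(N,\delta)=\inf\{\epsilon:N_k(\epsilon,\delta)\le N\}$ be the best tolerance attainable with budget $N$.

**Corollary 1** *Let $N\to\infty$, with $2\le k\le\infty$ and $\limsup\delta<1$. Suppose that $\Lambda_N=(\sqrt{\ln(1/\delta)}+\sqrt{\ln_kN})^2$ tends to infinity and is $o(N)$. Then*

$$\epsilon_k(N,\delta)\sim\left(\frac{(1-\delta)\,C_*\Lambda_N}{N}\right)^{q/(s+2q)}. \tag{12}$$

**Proof.** Let $\epsilon$ be a constant $c>0$ times the right side. If $\ell\le\sqrt N$, then $\ln(1/\epsilon)\asymp\ln N$, so $\lambda=\ln_kN+O(1)$. If $\ell>\sqrt N$, then $\lambda$ and $\ln_kN$ are both $o(\ell)$. In either case $\Lambda\sim\Lambda_N$, and (11) gives $N_k(\epsilon,\delta)\sim c^{-2-s/q}N$. This is eventually below $N$ if $c>1$ and above $N$ if $c<1$. Since $N_k$ is nonincreasing in $\epsilon$, the claim follows. □

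**Example 1** Take the failure probability of (1), namely $\delta=C(\ln N)^{-\nu}$ with $\nu=s/(s+2q)$. Then

$$\epsilon_k(N,\delta)\sim\left(\frac{c_k\,C_*\ln\ln N}{N}\right)^{q/(s+2q)},\qquad c_2=(1+\sqrt\nu)^2,\qquad c_k=\nu\ \text{ for }3\le k\le\infty.$$

For $q=2$ on the unit square with the Euclidean norm, $C_*=6\sigma^2K/\pi$. Here (1) gives a tolerance of order $(\ln N/N)^{1/3}$. Three stages attain the optimal tolerance $(2\sigma^2K\ln\ln N/(\pi N))^{1/3}$. The best two-stage tolerance is larger by the factor $(1+\sqrt3)^{2/3}\approx1.95$. □

**Example 2** The usual division into discretization error and selection error does not yield $C_*$. Take $\Theta=[0,1]$, $q=1$, $k=\infty$, and $\delta\to0$, so that (11) equals $3\sigma^2K\epsilon^{-3}\ell$ to first order. A grid of dispersion $d$ has about $1/(2d)$ points and leaves a tolerance $\epsilon-Kd$ for selection. Charge $2\sigma^2\ell/(\epsilon-Kd)^2$ runs per point, which is the constant of Hassidim, Kupfer, and Singer (2020) in our normalization. The total is least at $d=\epsilon/(3K)$, where it equals $(27/4)\sigma^2K\epsilon^{-3}\ell$. Pooling over windows saves a factor of $9/4$. □

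## 6 Conclusions

Under the smoothness assumption of YLV and a weaker noise assumption, Theorem 1 gives the exact first-order cost of accuracy, confidence, and limited adaptation. A low-dispersion design remains the right place to spend almost the whole budget. The gain comes from pooling neighboring points and keeping a small share of the runs for re-examining the survivors.

The results are asymptotic and worst-case. Iterated logarithms grow slowly, so lower-order terms may dominate at practical budgets. Attaining the constant requires knowing $q$, $K$, and $\sigma$, although the order requires only $q$.

Two constants are left undetermined: that of a single stage, and that of unlimited adaptation at a fixed $\delta$. In the latter case Proposition 4 gives the known order $\epsilon^{-2-s/q}$, but not its coefficient.
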